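# A Short Convergence Proof for Unsupervised Learning on Partial Maximum Satisfiability Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The U-SAT framework of Ye, Chen, Gao and Wen trains a policy for Partial MaxSAT (PMS) by stochastic gradient descent (SGD) on Metropolis–Hastings samples. Its main theorem is a first-order convergence rate, whose proof refers to an earlier analysis based on Markov chain concentration. This paper gives a self-contained proof of about one page. A single application of the Cauchy–Schwarz inequality controls both the bias and the variance of the sampler, and a single conditioning step handles the mini-batch. The resulting bounds have explicit constants and imply the original rates. We also specify the horizons on which the rate holds uniformly in the sample sizes, and show that some restriction on the horizon is necessary. The two accompanying theorems on solution quality are corrected and proved in a few lines each.

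## 1 Introduction

Unsupervised learning has become a common approach to combinatorial optimization because it needs no solved instances. A model outputs a distribution over solutions, and training lowers the expected cost under that distribution [2]. Ye, Chen, Gao and Wen [1] developed this approach for PMS in their U-SAT framework.

This paper concerns the convergence theorem for U-SAT, stated as Theorem 3 of [1] and in full as Theorem 6 there. For batch size $B$, $mk$ samples per instance and $\tau$ iterations, it bounds the smallest expected squared gradient norm by $O(R(\tau))$, where

$$R(\tau)=\frac{\log\tau}{\sqrt\tau}\sqrt{\frac1{mk}+\frac1{m\sqrt B}+\frac1B}+\frac1{m^2}. \tag{1}$$

The difficulty is that the samples come from Markov chains started out of equilibrium, so they are biased and dependent.

Earlier treatments of this difficulty are of two kinds. The first passes through tail bounds. The proof in [1] refers for its sampling and smoothness lemmas to [3], whose convergence analysis rests on a concentration inequality for Markov chains. Concentration is also used for more general estimators in [4, 5]. The second kind treats a stationary chain and then corrects for the starting distribution. Rudolf [6] uses an eigenfunction expansion and an exact correction formula. Beznosikov et al. [7] use a stationary variance bound and a maximal coupling, under uniform ergodicity. After the sampling error is bounded, [1] needs a further lemma to combine it with the mini-batch error.

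**Contributions.** Our proof uses no tail bound, coupling or comparison with a stationary chain. It has three steps.

- **One estimate for bias and variance.** We bound the mean norm of the gradient error predicted $j$ transitions ahead, directly for the non-stationary chain. At time zero this gives the bias, and at later times it gives the covariances. Its closest predecessor is the mixed $\ell_\infty$–$\ell_2$ estimate in [6, Proposition 9(iii)], which is used there only for the correction term.
- **Conditioning on the samples first.** Given the samples, the mini-batch gradient is an average of independent bounded vectors. The law of total variance then replaces Lemma 3 of [1], and the cross term $1/(m\sqrt B)$ never appears.
- **Descent on the last half of the run.** The loss is bounded, so the descent inequality can be summed from any iteration. Starting halfway avoids the large early steps and removes the factor $\log\tau$.

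The descent inequality is the standard one for biased SGD [8], and discarding early iterates is also a known device [9]. Both arguments are written out below. The simplification we claim lies in the first two steps.

## 2 Preliminaries

A PMS instance $\mathcal P$ consists of soft and hard clauses on variables $x\in\{-1,1\}^n$. Let $f^{(s)}(x|\mathcal P)$ be the number of violated soft clauses, and let $f^{(h)}(x|\mathcal P)$ be the total weight of violated hard clauses. The penalized objective is $f=f^{(s)}+f^{(h)}$, with minimum $f^*$ and set of minimizers $\mathcal X^*$. We call $x$ feasible if $f^{(h)}(x)=0$. The smallest hard weight is denoted by $W$, with $W=\infty$ if there are no hard clauses.

**Assumption 1.** *A feasible point exists, and $f^{(s)}(x)<W$ for every feasible $x$.*

Under this assumption, $x$ is feasible exactly when $f(x)<W$. It is needed only in Sections 4.1 and 4.2.

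For a random vector $Z$, we write $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$. For a scalar or vector function $u$ and a distribution $\pi$, we write $\|u\|_\pi^2=\mathbb E_\pi\|u\|^2$.

## 3 Methodology

This section describes the process analyzed in Appendix E of [1].

### 3.1 Unsupervised training

The model assigns a positive distribution $p_\theta(\cdot|\mathcal P_i)$, $\theta\in\mathbb R^d$, to each training instance $\mathcal P_1,\dots,\mathcal P_h$. A filter $\mathcal T$ sends each assignment to one of no greater cost. The training loss is

$$L(\theta)=\frac1h\sum_{i=1}^hL_i(\theta),\qquad L_i(\theta)=\sum_xp_\theta(x|\mathcal P_i)\,f(\mathcal T(x)|\mathcal P_i).$$

Put $\phi_i(x;\theta)=\log p_\theta(x|\mathcal P_i)$ and $A_i(x)=f(\mathcal T(x)|\mathcal P_i)-c_0$, where $c_0$ is a constant baseline. Since $\sum_x\nabla p_\theta(x|\mathcal P_i)=0$, we have the policy gradient identity [10]

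$$\nabla L_i(\theta)=\mathbb E_{p_\theta(\cdot|\mathcal P_i)}H_i(x;\theta),\qquad H_i(x;\theta)=A_i(x)\nabla_\theta\phi_i(x;\theta).$$

At iteration $t$, a multiset $S_i$ of $mk$ samples is generated for each instance. Indices $i_1,\dots,i_B$ are drawn uniformly from $\{1,\dots,h\}$, independently of each other, the samples and the past. The update is

$$\bar g_i=\frac1{mk}\sum_{x\in S_i}H_i(x;\theta^{(t)}),\qquad g^{(t)}=\frac1B\sum_{j=1}^B\bar g_{i_j},\qquad \theta^{(t+1)}=\theta^{(t)}-\eta_tg^{(t)}. \tag{2}$$

The pseudocode in [1] also includes Adam and refreshes the samples only every $t_0$ iterations, but its convergence proof concerns (2). We cover periodic refreshing in Appendix D.2.

### 3.2 Parallel MH sampling

Given the past, the chains for an instance are independent Metropolis–Hastings (MH) chains, reversible with respect to the current policy. The parameter $m$ is described in two ways in [1], and we treat both.

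- **Trajectories.** Each of $k$ chains contributes $m$ consecutive states, after any number $s\ge0$ of discarded states. This is the description used in Appendix E of [1].
- **Endpoints.** From each of $k$ starting points, $m$ chains run for $s$ transitions and contribute their last states. This is the description in the theorem statement, which leaves $s$ unspecified.

Independent copies of a chain do not reduce its bias, so the second description needs a lower bound on $s$. It is given in Assumption 4.

## 4 Theoretical analysis

Theorems 1–3 are numbered as in [1]. The main result is Theorem 3, which does not depend on the other two. Its whole proof is in Appendix C.

### 4.1 Loss function $\mathcal L$

Fix an instance. Let $\mathcal L=\mathbb E_{p_\theta}f(x)$, and let $q$ be the probability that $x\sim p_\theta$ is feasible. Markov's inequality gives $q\ge1-(\mathcal L-f^*)/(W-f^*)$.

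**Theorem 1.** *Let Assumption 1 hold, $\mathcal L>0$ and $0<t<1$. With probability at least $\min\{t,q\}$,*

$$f^{(s)}(x)<\frac{\mathcal L}{1-t}\quad\text{and}\quad f^{(h)}(x)=0.$$

The event has probability at most $q$. Hence the lower bound $t$ asserted in [1] holds exactly when $t\le q$. The hypothesis $\mathcal L<W$ used there does not ensure this. For example, one variable, one hard unit clause of weight $1$ and the uniform policy give $\mathcal L=q=1/2$.

### 4.2 Filter function $\mathcal T$

**Assumption 2.** *For each $x$, the point $\mathcal T(x)$ minimizes $f$ over $x$ and at least $n_{\min}-1$ independent uniform points of $\{-1,1\}^n$. These points are independent of the sample from $p_\theta$.*

The corresponding assumption in [1] prints a maximum, but the requirement $f(\mathcal T(x))\le f(x)$ calls for a minimum. Let $r=|\mathcal X^*|/2^n$.

**Theorem 2.** *Let Assumptions 1 and 2 hold and $t,\delta\in(0,1)$. With probability at least $q(t+\delta-t\delta)$, both $x$ and $\mathcal T(x)$ are feasible and*

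$$f^{(s)}(\mathcal T(x))-f^*\le\frac{(1-r)^{n_{\min}-1}(\mathcal L-f^*)}{(1-t)(1-\delta)}.$$

This gives the probability $t\delta$ of [1] whenever $\min\{t,\delta\}\le q$. In the preceding example, the unrestricted statement fails for $t\delta>1/2$.

### 4.3 Convergence of SGD

**Assumption 3.** *For all $i$ and $x$, the gradient $\nabla_\theta\phi_i(x;\theta)$ has norm at most $M_1$ and is $M_2$-Lipschitz in $\theta$.*

**Assumption 4.** *There are $\gamma\in(0,1/2]$ and $\chi<\infty$ such that, at every iteration and given the past, each chain satisfies the following, where $\pi$ is its target:*

1. *apart from a simple eigenvalue $1$, its eigenvalues have modulus at most $\rho=1-2\gamma$;*
2. *its initial distribution $\nu$ satisfies $\|\nu/\pi-1\|_\pi\le\chi$.*

*For endpoint sampling we also require $\rho^s\le1/m$, for which $s\ge(\log m)/(2\gamma)$ suffices.*

Here $\gamma$ and $\chi$ are the spectral gap and the divergence in Lemma 2 of [1], which that paper absorbs into its $O(\cdot)$ notation. Set

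$$F=\max_{i,x}f(\mathcal T(x)|\mathcal P_i),\qquad G=M_1\max_{i,x}|A_i(x)|,\qquad\kappa=\sqrt{1+\chi^2},$$

$$\beta=\frac{\kappa G}{2\gamma m},\qquad\sigma^2=G^2\left(\frac1B+\frac{2\kappa}{\gamma mk}\right).$$

As in the proof in [1], convergence is measured in expectation:

$$\Delta_\tau=\min_{1\le t\le\tau}\mathbb E\|\nabla L(\theta^{(t)})\|^2.$$

**Theorem 3.** *Let Assumptions 3 and 4 hold, and let $\theta^{(t)}$ follow (2). Then $\nabla L$ is $F(M_1^2+M_2)$-Lipschitz. Let $l>0$ be any Lipschitz constant of $\nabla L$.*

*(i) If $1\le\tau_1\le\tau$ and $0<\eta_t\le1/l$ for $\tau_1\le t\le\tau$, then*

$$\Delta_\tau\le\frac{2F+l\sigma^2\sum_{t=\tau_1}^\tau\eta_t^2}{\sum_{t=\tau_1}^\tau\eta_t}+\beta^2. \tag{3}$$

*(ii) Let $\eta_t=c\sqrt{mk/t}$ with $0<c\le1/(2l)$. If $\tau\ge mk$ or $\eta_1\le1/l$, then*

$$\Delta_\tau\le\frac{4F}{c\sqrt{mk\tau}}+\sigma^2\sqrt{\frac{mk}\tau}+\beta^2. \tag{4}$$

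*(iii) For the stepsizes in (ii), $\Delta_\tau\le C\,R(\tau)$, where $C$ depends only on $F,G,\kappa,\gamma,c,l$. This holds for all $\tau\ge2$ if $\eta_1\le1/l$. With no condition on $\eta_1$, it holds for all*

$$\tau\ge\tau_0:=\max\left\{2,\ mk,\ \min\left\{e^{\sqrt{mk/B}},\ m^5k/B^2\right\}\right\}.$$

Part (i) with $\tau_1=1$ implies the general bound (19) of [1, Theorem 6], without the term $1/(m\sqrt B)$. Part (iii) gives the rate (20) for every $\tau\ge2$ under that theorem's upper bound on the stepsizes. It also gives [1, Theorem 3], which omits that upper bound, for all $m,k,B$ and all large $\tau$, with a constant independent of $m,k,B$.

Since $\Delta_\tau\le G^2$, the threshold $\tau_0$ can be dropped if the coefficient of the first term in (1) may depend on $m,k,B$. For a uniform constant, a threshold is necessary, and even $\tau\ge mk$ is not enough (Appendix D.1).

## 5 Conclusion

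The convergence theorem for U-SAT follows from one estimate along a Markov chain, the law of total variance and the usual descent inequality. The same argument covers both descriptions of the sampler and gives explicit constants.

Two limitations are shared with [1]. The analysis makes no claim about Adam. Also, the constants $\kappa$ and $1/\gamma$ may grow exponentially with the number of variables, so controlling them for trained policies is a separate problem.

## A Loss function $\mathcal L$

The use of Markov's inequality here goes back to [2].

*Proof of Theorem 1.* The event is the intersection of $\{f<\mathcal L/(1-t)\}$ and $\{f<W\}$. The first set has probability at least $t$ by Markov's inequality, and the second has probability $q$. One of the two contains the other. □

## B Filter function $\mathcal T$

The bound on the chance of missing $\mathcal X^*$ is the one used in [1].

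*Proof of Theorem 2.* Fix $x$. The variable $Z=f(\mathcal T(x))-f^*$ lies in $[0,f(x)-f^*]$, and it vanishes unless all the random points miss $\mathcal X^*$. Hence

$$\mathbb E[Z\mid x]\le(1-r)^{n_{\min}-1}(f(x)-f^*).$$

Conditioning on a sublevel set of $f$ cannot increase the mean of $f$, so

$$\mathbb E[Z\mid f(x)<W]\le(1-r)^{n_{\min}-1}(\mathcal L-f^*).$$

By Markov's inequality and $f^{(s)}\le f$, the stated bound holds with conditional probability at least $1-(1-t)(1-\delta)$. The conditioning event has probability $q$. On it, $f(\mathcal T(x))\le f(x)<W$, so both points are feasible. □

## C Convergence analysis

**Lemma 1.** *Given the past at iteration $t$,*

$$\|\mathbb Eg^{(t)}-\nabla L(\theta^{(t)})\|\le\beta,\qquad\operatorname{Var}g^{(t)}\le\sigma^2.$$

*Proof.* Fix an instance $i$ and one of its chains $(X_a)_{a\ge0}$, with kernel $P$, target $\pi$ and initial distribution $\nu$. Let $u=H_i-\mathbb E_\pi H_i$. Then $\|u(x)\|\le2G$ and $\|u\|_\pi\le G$.

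By reversibility, $P$ is self-adjoint on $L^2(\pi)$. It has norm $1$, and norm at most $\rho$ on mean-zero functions. Apply Cauchy–Schwarz with $v(x)=\|P^ju(x)\|$. For all $a,j\ge0$,

$$\mathbb E\|P^ju(X_a)\|=\mathbb E_\pi\left[\frac\nu\pi\,P^av\right]\le\kappa\|v\|_\pi\le\kappa G\rho^j. \tag{5}$$

The Markov property gives $\mathbb E[u(X_{a+j})\mid X_a]=P^ju(X_a)$. Thus (5) yields both

$$\|\mathbb Eu(X_j)\|\le\kappa G\rho^j\qquad\text{and}\qquad\mathbb E\langle u(X_a),u(X_{a+j})\rangle\le2\kappa G^2\rho^j.$$

Let $I$ be the set of times retained from the chain. For either sampler, $|I|^{-1}\sum_{j\in I}\rho^j\le1/(2\gamma m)$. The first inequality therefore bounds the bias of each $\bar g_i$, and hence of $g^{(t)}$, by $\beta$. The second gives

$$\mathbb E\Big\|\sum_{a\in I}u(X_a)\Big\|^2\le2|I|\sum_{j\ge0}2\kappa G^2\rho^j=\frac{2\kappa G^2|I|}\gamma.$$

Variances add over the $mk/|I|$ independent chains, so $\operatorname{Var}\bar g_i\le2\kappa G^2/(\gamma mk)$.

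Now condition on $S_1,\dots,S_h$. Then $g^{(t)}$ is an average of $B$ independent vectors, each of norm at most $G$ and with mean $h^{-1}\sum_i\bar g_i$. The law of total variance and convexity give

$$\operatorname{Var}g^{(t)}\le\frac{G^2}B+\frac1h\sum_i\operatorname{Var}\bar g_i\le\sigma^2.\qquad\square$$

*Proof of Theorem 3.* For each $i$ and $x$, the function $\nabla p_\theta=p_\theta\nabla\phi_i$ is a product of bounded Lipschitz functions. Along a unit-speed line, its derivative exists almost everywhere and has norm at most $(M_1^2+M_2)p_\theta$. Multiply by $f(\mathcal T(x)|\mathcal P_i)\in[0,F]$, sum using $\sum_xp_\theta=1$, average over $i$, and integrate along the line. This proves the Lipschitz bound.

(i) Write $\theta=\theta^{(t)}$ and $\eta=\eta_t$. Let $\mathbb E_t$ denote expectation given the past, and put $\mu=\mathbb E_tg^{(t)}$. By $l$-smoothness, Lemma 1 and $l\eta\le1$,

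$$\begin{aligned}
2\,\mathbb E_t\big[L(\theta^{(t+1)})-L(\theta)\big]
&\le-2\eta\langle\nabla L(\theta),\mu\rangle+l\eta^2\big(\|\mu\|^2+\sigma^2\big)\\
&\le-\eta\|\nabla L(\theta)\|^2+\eta\|\mu-\nabla L(\theta)\|^2+l\eta^2\sigma^2.
\end{aligned}$$

The middle term is at most $\eta\beta^2$. Take expectations and sum from $\tau_1$ to $\tau$. Since $0\le L\le F$, the left side sums to at least $-2F$, which gives (3).

(ii) Apply (3) to the integers $t\in(\tau/2,\tau]$. There are at least $\tau/2$ of them, and they satisfy

$$c\sqrt{mk/\tau}\le\eta_t\le\min\big\{\eta_1,\ l^{-1}\sqrt{mk/\tau}\big\}\le1/l.$$

Hence $\sum\eta_t\ge\frac c2\sqrt{mk\tau}$ and $l\sum\eta_t^2\le\sqrt{mk/\tau}\sum\eta_t$. This gives (4).

(iii) The right side of (4) is

$$O\left(\frac1{\sqrt{mk\tau}}+\frac{\sqrt{mk}}{B\sqrt\tau}+\frac1{m^2}\right).$$

The first and last terms are $O(R(\tau))$ for $\tau\ge2$. So is the middle term, because it is at most

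- $1/(cl\sqrt{B\tau})$ if $\eta_1\le1/l$;
- $(\log\tau)/\sqrt{B\tau}$ if $\tau\ge e^{\sqrt{mk/B}}$;
- $1/m^2$ if $\tau\ge m^5k/B^2$. □

## D Details of the horizon and resampling

Neither result in this appendix is used in the proof of Theorem 3.

### D.1 A threshold is necessary

**Proposition 1.** *There is a family of training problems satisfying Assumptions 3 and 4 with fixed constants, and a fixed $c\le1/(2l)$, for which $k=B=1$, $\eta_t=c\sqrt{m/t}$ and $\Delta_m/R(m)\to\infty$ as $m\to\infty$.*

*Proof.* For $1\le j\le h$, with $h\ge2$, let $\mathcal P_j$ have the soft clause $\neg x_1$ and the hard clause $x_2$ of weight $j+1$. The filter sets $x_2=1$, and the baseline is zero. Under the policy, $x_2$ is a fair coin independent of $x_1$, and $x_1=1$ with probability

$$L_j(\theta)=\frac12+\frac{\sin\theta+\sin(\theta+2\pi j/h)}8.$$

Use the policy itself as the MH proposal and discard the initial state, so that the samples are exact and independent. We may take $F=G=M_1=l=1$, $M_2=2$, $\gamma=1/2$ and $\kappa=\sqrt8$. Moreover, $L'(\theta)=\frac18\cos\theta$.

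For fixed $\theta$ and uniform $j$, let $z=\theta-\eta L_j'(\theta)$. Then

$$2\,\mathbb E\cos^2z\ge1-|\mathbb Ee^{2\mathrm iz}|\longrightarrow1-|J_0(\eta/4)|\qquad(h\to\infty),$$

uniformly in $\theta$ and $\eta\in[c,c\sqrt m]$. Here $J_0(y)=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm iy\cos\alpha}\,d\alpha$ is the Bessel function. It satisfies $|J_0(y)|<1$ for $y>0$, $J_0(y)=1-y^2/4+O(y^4)$ near zero, and $J_0(y)\to0$ at infinity. So there is an absolute constant $a\in(0,1]$ such that, for $h$ large in terms of $c$ and $m$,

$$(\mathbb E\cos^2z)^{1/2}\ge a\min\{1,\eta\}\qquad\text{for all }\theta\text{ and }\eta\in[c,c\sqrt m].$$

Take $c=a/2$, $m\ge c^{-2}$ and $\theta^{(1)}=0$. For $t\le m$, the stepsize $\eta=\eta_t$ lies in this interval. Given the past, the next iterate differs from $z$ in root mean square by at most $\eta/\sqrt m\le c\min\{1,\eta\}$. The triangle inequality gives

$$(\mathbb E\cos^2\theta^{(t+1)})^{1/2}\ge c\min\{1,\eta\}\ge c^2.$$

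Hence $\Delta_m\ge c^4/64$, while $R(m)\to0$. □

### D.2 Periodic resampling

**Proposition 2.** *Suppose the samples are refreshed only at multiples of $t_0$, and $\eta_t=c\sqrt{mk/t}$ with $0<c\le1/(2l)$. Under Assumptions 3 and 4, $\Delta_\tau=O(R(\tau))$ for $\tau\ge\max\{\tau_0,8t_0^2(mk)^3\}$. The constant may depend on $t_0$, but not on $m,k,B,\tau$.*

*Proof.* Put $\varepsilon=t_0\sqrt{mk/\tau}\le1$. The complete blocks between refreshes in $(\tau/2,\tau]$ cover at least $\tau/2-2t_0\ge\tau/4$ iterations. Regard each block as one step. Its stepsize is $\sum\eta_t\le\varepsilon/l$, and its direction is the $\eta_t$-weighted average of its gradient estimates.

Within a block, the parameter moves by at most $G\varepsilon/l$. By Assumption 3, evaluating every $H_i$ at the block's first parameter changes the direction by $O(\varepsilon)$. After this change, the direction is a convex combination of estimators that satisfy Lemma 1. The actual direction therefore has bias at most $\beta+O(\varepsilon)$ and variance at most $(\sigma+O(\varepsilon))^2$.

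Applying the proof of (3) to these steps gives

$$\Delta_\tau\le\frac{8F}{c\sqrt{mk\tau}}+2\varepsilon\sigma^2+2\beta^2+O(\varepsilon^2).$$

Finally, $\varepsilon^2\le t_0/\sqrt{mk\tau}$, so the proof of Theorem 3(iii) applies. □
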